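# Time-Accuracy Tradeoffs in Lipschitz Regression: A Logarithmic Law for the Number of Lookups

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy is lost when a nonparametric predictor may consult only $T$ stored labels per query? We study this question for bounded Lipschitz regression with random design and Gaussian noise. Accuracy is measured by mean absolute error, in the worst case over regression functions.

Our first result holds on every compact metric space and for every known input distribution. Any linear smoother on $n$ samples can be replaced by a predictor that reads $T\ge2$ labels attached to random inputs, at the price of a factor $O(1+\log n/\log T)$ in risk. If the absolute weights of the smoother sum to at most $\Lambda$, then $\log n$ can be replaced by $\log\Lambda$. This factor is optimal for all $T\le\Lambda$. The result counts lookups only, and its proof is not constructive.

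Our second result gives the whole tradeoff curve for the uniform distribution on $[0,1]^d$, up to universal constants, when $n\ge2^{d+2}$. The optimal risk is
$$\frac{n^{-1/(d+2)}}{\min\{d,\log T\}^{\beta}},$$
with $\beta=1$ for the $\ell_\infty$ metric and $\beta=1/2$ for the Euclidean metric. An explicit procedure attains it with prediction time $O(Td)$. The lower bound covers arbitrary functions of $T$ labels and Lipschitz-stable functions of $T$ cell averages, provided these are selected without looking at the labels. Among such predictors, minimax accuracy up to a universal constant requires $T=2^{\Omega(d)}$, even if similarity search is free.

## 1. Introduction

A kernel predictor answers a query by finding nearby data and combining their labels. Kpotufe and Verma (2017) showed how to control the cost of this computation by quantization. Their method, *Netting*, replaces the sample by a net whose spacing is $\alpha$ times the bandwidth. In doubling dimension $d$, a query consults $O_d(\alpha^{-d})$ stored labels, and the error keeps the minimax order $n^{-1/(d+2)}$. The parameter $\alpha$ serves as a knob between time and accuracy.

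That analysis describes one family of predictors. It leaves open what the best possible knob is. Given a budget of $T$ labels per query, how close can one come to a slow predictor that uses all the data? Does an exponential budget buy anything?

Rates with dimension-dependent constants cannot answer these questions. A histogram on the cube already has the optimal exponent with one lookup, so the entire tradeoff lies in the constants. These matter: a factor $d$ in risk corresponds to a factor $d^{d+2}$ in sample size. We therefore compare predictors on the same space and the same input distribution, and allow only universal constants.

We first consider an arbitrary compact metric space with a known input distribution, and an arbitrary *linear smoother*. Examples are kernel regression, local polynomials, splines and kernel ridge regression, each with fixed tuning parameters. We show that $T$ lookups match the smoother's worst-case absolute error over Lipschitz functions to within a factor
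$$O\!\left(1+\frac{\log n}{\log T}\right).$$
Thus $n^{\delta}$ lookups lose only a factor $O(1/\delta)$. No assumption on dimension is needed, and the quantization centers are an i.i.d. sample. This also addresses a question of Kpotufe and Verma, who asked what random subsampling can achieve as a means of quantization. The theorem concerns the number of labels read. It does not bound the computation needed to select and combine them.

We then determine the tradeoff on the uniform cube, for predictors that combine their lookups stably (Definition 3). Under the $\ell_\infty$ metric, the optimal risk falls like $1/\log T$ until $T$ is exponential in $d$, and then stops falling. The same example shows that the factor above cannot be improved. Under the Euclidean metric the risk falls like $1/\sqrt{\log T}$.

Both curves are attained by averaging over random grids whose stored labels have been sharpened with signed weights. The signs are necessary. An average of the labels with nonnegative, label-independent weights misses the minimax risk by a factor of order at least $d$, or $\sqrt d$ in the Euclidean case. This includes Netting at any fixed setting of its parameters.

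Section 2 reviews related work. Section 3 states the results and explains the ideas behind them. Section 4 describes the grid procedure. The proofs of the two main theorems are in the appendices.

## 2. Related Work

### 2.1 Tradeoffs in Nonparametric Prediction

Kpotufe (2009) and Kpotufe and Verma (2017) obtain minimax exponents from nets. Gottlieb, Kontorovich and Krauthgamer (2017) trade precision for time through approximate Lipschitz extension. Xue and Kpotufe (2018) attach denoised labels to a random subsample and predict by the nearest neighbor. Our general construction also stores denoised labels at random centers. These works assume bounded intrinsic dimension. They do not compare against an arbitrary smoother on a given distribution, or give matching lower bounds as the budget varies.

The standard way to shorten a weighted sum is to sample its terms (Maurey's argument; see Pisier, 1981). If the absolute weights sum to $\Lambda$, then $T$ samples give error of order $\Lambda/\sqrt T$, which is useless for $T\ll\Lambda^2$. Theorem 4 applies throughout that range.

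### 2.2 Dependence on the Dimension

The exponent $1/(d+2)$ is due to Stone (1982). In high dimension, Euclidean Lipschitz functions are well approximated in mean square by low-degree expansions. Hsu et al. (2021) use this to bound the number of random features needed on the cube. Bizeul and Klartag (2025) obtain minimax rates under log-concave measures for subexponential sample sizes. These results concern predictors that evaluate all their features. The Euclidean case of our curve joins that regime to the histogram.

For $\ell_\infty$, Austin (2013) shows that Lipschitz functions are close to functions of few coordinates. We need a different, quantitative estimate (Lemma 10). Krieg (2019) studies deterministic sampling for the same class. There the function may depend on the sample points, whereas here it is fixed before they are drawn.

### 2.3 Techniques

The proof of Theorem 4 adapts hardness amplification from complexity theory. It uses a duality step in the spirit of Impagliazzo's (1995) hard-core lemma, and combines dual witnesses in the spirit of Sherstov's (2012) XOR lemma.

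Our grids are a form of random binning (Rahimi and Recht, 2007). Reducing bias by signed combinations goes back at least to Schucany and Sommers (1977), and is applied to random partitions by Cattaneo, Klusowski and Underwood (2023). The lower bounds use ball carving (Charikar et al., 1998), its combination with random projection (Andoni and Indyk, 2006), and the link between padded partitions and Lipschitz functions (Lee and Naor, 2005).

## 3. Overview of Theoretical Results

### 3.1 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants, and $\log$ is the natural logarithm.

#### 3.1.1 Data and Risk

Let $(\mathcal X,\rho)$ be a compact metric space with a Borel probability measure $\mu$. Let $\mathcal F$ be the class of 1-Lipschitz functions $\mathcal X\to[-1,1]$. We observe $n\ge2$ pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\xi_i,$$
where $f\in\mathcal F$, and the $X_i\sim\mu$ and $\xi_i\sim N(0,1)$ are all independent. Predictors may be randomized and may depend on $\mu$. The *risk* of a predictor $\hat f$ is
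$$R(\hat f)=\sup_{f\in\mathcal F}\ \mathbb E\int|\hat f-f|\,d\mu .$$
We write $R_2(\hat f)\ge R(\hat f)$ for the worst-case root mean squared error.

**Definition 1 (Linear smoother)** *A linear smoother has the form $\hat f(x)=\sum_iw_i(x)Y_i$, where the weights depend only on $x$, the inputs $X_{1:n}$ and internal randomness. It has* weight at most $\Lambda$ *if $\|w(x)\|_1\le\Lambda$ always.*

#### 3.1.2 Measures of Prediction Cost

**Definition 2 (Probe scheme)** *A $T$-probe scheme consists of centers $Z_1,\dots,Z_M\in\mathcal X$ and, for each query $x$, a set $S(x)$ of at most $T$ indices and a decoder $\varphi_x$. These objects may be random, but do not depend on $f$. The* error *of the scheme is*
$$\sup_{f\in\mathcal F}\ \mathbb E\int\big|\varphi_x\big((f(Z_i))_{i\in S(x)}\big)-f(x)\big|\,d\mu(x).$$
*The scheme uses $b$-bit labels if the decoders see each $f(Z_i)$ only through a $b$-bit rounding that is common to all queries.*

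A quantized predictor reads averages of labels. The next definition covers both averages and individual labels.

**Definition 3 (Cost)** *Fix the query, the inputs and the internal randomness, and write the prediction as a function $\Phi(y)$ of the label vector. A predictor has* cost at most $T$ *if one can always choose, measurably, a set $S$ and numbers $a_i\ge0$ with $|S|+\sum_ia_i\le T$ such that*
$$|\Phi(y)-\Phi(y')|\le\sum_ia_i|y_i-y_i'|\qquad\text{whenever }y_S=y'_S .$$

The following all have cost at most $T$, provided the labels or cells involved are selected independently of $Y_{1:n}$:

- an arbitrary function of $T$ labels;
- a function of $T$ cell averages that is 1-Lipschitz in each of them;
- a linear smoother of weight at most $T$.

Every predictor has cost at most $n$. No charge is made for search.

### 3.2 Results and Key Ideas

#### 3.2.1 Main Results

**Theorem 4 (Every metric space)** *Let $\hat f$ be a linear smoother of weight at most $\Lambda\in[1,\infty]$, and let $T\ge1$ be an integer. Put*
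$$\Lambda_n=\min\{\Lambda,\sqrt n\},\qquad \Delta=1+\frac{\log(2\Lambda_n)}{\log(2T)} .$$

1. Recovery: *there is a $T$-probe scheme, with $n$ centers drawn i.i.d. from $\mu$ and $O(\log n)$-bit labels, whose error is at most $C\Delta R(\hat f)$.*
2. Regression: *labels for this scheme can be computed from the noisy data so that the resulting predictor has risk at most $C\Delta R(\hat f)$.*
3. Size: *if $\|w(x)\|_2\le\tau$ always, both statements hold with $O((1+n\tau^2)\log n)$ centers.*

The case $\Lambda=\infty$ covers every linear smoother. The case $\Lambda=T=1$ says that one lookup matches the risk of any kernel or nearest-neighbor average up to a universal constant. For $k$ nearest neighbors, item 3 gives $O((n/k)\log n)$ centers.

For the second theorem, let $\mu$ be uniform on $[0,1]^d$, with the $\ell_p$ metric for $p\in\{2,\infty\}$. Define
$$\beta=1-\frac1p,\qquad h=n^{-1/(d+2)},\qquad\kappa(T)=\min\{d,\log T\},\qquad\Psi(T)=\frac{h}{\kappa(T)^\beta}.$$

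**Theorem 5 (The cube)** *Let $n\ge2^{d+2}$ and $T\ge2$.*

1. Upper bound: *Algorithm 1 is a linear smoother of weight at most $T$, with $R_2\le C\Psi(T)$. It stores at most $n^{d/(d+2)}$ cells in expectation. A query reads at most $T$ cells and takes $O(Td)$ arithmetic operations.*
2. Lower bound: *every predictor of cost at most $T$ has $R\ge c\Psi(T)$. In particular, the unrestricted minimax risk is of order $h/d^\beta$.*
3. Arbitrary training: *let $\hat f(x)=\sum_{j\le M}w_j(x)y_j$, where the entries $y_j\in[-1,1]$ are arbitrary functions of the data. Suppose that $M$ and the $w_j$ are chosen without the labels, that $\mathbb EM\le2^dn$, and that $\sum_j|w_j(x)|\le T$. Then $R(\hat f)\ge c\Psi(T/h)$. For $T\ge1/h$, this order is attained by a predictor of the same form.*
4. Exact labels: *every $T$-probe scheme with $M$ centers, however they are placed, has error at least $cM^{-1/d}/\kappa(T)^\beta$.*

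Item 3 allows any preprocessing of the labels, as long as stored values and coefficients stay bounded. Item 4 shows that the logarithm persists without noise and with an arbitrary decoder.

**Corollary 6 (Theorem 4 is sharp)** *Let $2\le T\le\Lambda\le2^d$ and $n=2^{d+2}$. On the $\ell_\infty$ cube there is a linear smoother $\hat f$ of weight at most $\Lambda$ such that every $T$-probe scheme with at most $n^{10}$ centers has error at least $c\,(\log\Lambda/\log T)\,R(\hat f)$.*

**Proof** Item 1 of Theorem 5 gives $R(\hat f)\le C/\log\Lambda$. Since $M^{-1/d}\ge2^{-30}$, item 4 gives error at least $c/\log T$. ■

#### 3.2.2 Why Few Lookups Suffice

We prove Theorem 4 in the contrapositive. Suppose that, for some random $f\in\mathcal F$, no $T$ labels determine $f(x)$ to accuracy $\theta$. Cut the space along random level sets of independent copies of $f$, and give each point the parity of the cuts it lies below. This parity is hard to predict from $T$ labels. By sampling, it is also hard for linear combinations of weight about $\sqrt T$.

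The product of $K$ independent parities is then hard for weight $T^{cK}$. It can be made Lipschitz at the price of reducing its amplitude to about $\theta/K$. Hardness thus grows exponentially in $K$, while amplitude falls only like $1/K$. Taking $K\approx\log\Lambda/\log T$ gives a Lipschitz function on which the slow smoother errs by about $\theta/K$.

#### 3.2.3 Why More Lookups Help

Averaging over a random grid blurs $f$, and part of this blur can be undone before the labels are stored. A signed filter of total weight $e^{O(K)}$ reduces the bias by a factor $K^\beta$. It also amplifies the variation between grids, which $e^{O(K)}$ lookups average away.

The filter amplifies label noise too. For $K\le cd$, widening the cells by a constant factor compensates, because it multiplies the number of samples per cell by $2^{\Omega(d)}$. This is where the gain stops.

## 4. Detailed Instantiation on the Cube

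### 4.1 Reduction to Periodic Functions

Let $F(u)=f(2|u_1|,\dots,2|u_d|)$ on $Q=[-\frac12,\frac12]^d$, and extend it periodically. Then $F$ is 2-Lipschitz on $\mathbb R^d$, and $|F|\le1$.

Multiply the coordinates of each $X_i/2$ by independent random signs. This gives i.i.d. uniform points $U_i\in Q$ with $F(U_i)=f(X_i)$. Queries are mapped to $Q$ in the same way, using one further random sign vector. It therefore suffices to estimate $F$ in $L_2(Q)$.

### 4.2 Prediction Procedure

Set
$$r=2h,\qquad K=\lfloor\kappa(T)/24\rfloor,\qquad K_+=\max\{K,1\},\qquad B=9^K,\qquad N=K_+^2B^2 .$$
Since $K_+9^K\le e^{3K}$, we have
$$N\le e^{\kappa(T)/4}\le\min\{T,(4/3)^d\},\qquad 2B\le T. \tag{1}$$
Define coefficients $c_0,\dots,c_K$ by the polynomial identity
$$\sum_{l=0}^Kc_lz^l=\sum_{j=K}^{2K}\binom{2K}{j}z^{j-K}(1-z)^{2K-j}. \tag{2}$$
The binomial theorem gives $\sum_l|c_l|\le B$.

Let $\zeta_t\in\mathbb R^d$ have independent coordinates, each the difference of two independent Gamma variables of shape $t$ and scale $r$. Set $\zeta_0=0$. For a box $D\subset\mathbb R^d$, put
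$$\omega_D(u)=\frac{\#\{k\in\mathbb Z^d:u+k\in D\}}{\operatorname{vol}(D)} .$$

> **Algorithm 1: Sharpened random grids**
>
> *Training.*
> 1. Draw $N$ independent axis-parallel grids. Each has i.i.d. side lengths $\delta_1,\dots,\delta_d$, Gamma with shape 3 and scale $r$, and a uniformly random shift.
> 2. For all $i\le n$ and $0\le l\le K$, let $U_{il}$ be $U_i$ plus an independent copy of $\zeta_{l/K_+}$.
> 3. For every cell $D$ that meets $Q$, store
> $$y_D=\frac1n\sum_{i,l}c_l\,\omega_D(U_{il})Y_i,\qquad a_D=\frac1n\sum_{i,l}|c_l|\,\omega_D(U_{il}).$$
>
> *Prediction.* Find the $N$ cells that contain the query. If the average of their values $a_D$ exceeds $2B$, return 0. Otherwise return the average of their values $y_D$.

The test on $a_D$ serves only to enforce the bound on the weight.

### 4.3 Unknown Input Distributions

The same grids work for unknown bounded densities if the stored values are fitted by least squares.

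**Proposition 7** *Suppose that $\mu$ has an unknown density at most $A$ on $[0,1]^d$, and that $\tilde h=((1+\log n)/n)^{1/(d+2)}\le1/2$. Draw the grids with $r=2\tilde h$, and map inputs and queries to $Q$ with one common random sign vector. Fit a linear combination of the cell indicators by least squares, and clip predictions to $[-1,1]$. Then prediction takes time $O(Td)$, and $R_2\le C\sqrt A\,\tilde h/\kappa(T)^\beta$.*

The proof is in Appendix B.3.

## 5. Final Remarks and Open Directions

For Lipschitz regression, every linear smoother admits a knob at which the loss in absolute error is inversely proportional to the logarithm of the number of lookups. The $\ell_\infty$ cube shows that no better general law is possible.

Several questions remain. Theorem 4 uses knowledge of $\mu$ and a minimax argument, and an efficient construction from unlabeled data would be valuable. We do not know whether that theorem holds for squared loss. Our lower bounds do not cover lookups chosen adaptively from earlier labels, or trained tables with unbounded coefficients. Finally, we have not optimized constants, and we make no claim about empirical performance.

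## Appendix A. Analysis for General Metric Spaces

We may assume $T\le n$, since $\Delta\le2$ already at $T=n$.

### A.1 Reduction to a Prior

Let $\eta=c_0n^{-3}$, where $c_0$ is a small universal constant. Labels are rounded by
$$[a]_U=\eta\lfloor a/\eta+U\rfloor,$$
where a single uniform $U\in[0,1]$ is shared by all centers. These labels have $O(\log n)$ bits. Moreover,
$$|[a]_U-a|\le\eta,\qquad \mathbb P([a]_U\ne[a']_U)\le|a-a'|/\eta .$$

The class $\mathcal F$ is compact in the supremum norm. For a Borel probability measure $\pi$ on $\mathcal F$ and centers $z=(z_1,\dots,z_m)$, define
$$e(x;z)=\inf_{|S|\le T,\ \varphi}\ \mathbb E_{f\sim\pi,\,U}\big|f(x)-\varphi\big(([f(z_i)]_U)_{i\in S}\big)\big| .$$
Put $e(x)=\mathbb E\,e(x;Z_{1:M})$ for i.i.d. $Z_i\sim\mu$. Both functions take values in $[0,1]$ and are 1-Lipschitz in $x$. Adding centers cannot increase $e(x;z)$.

**Lemma 8** *If $\int e\,d\mu\le\varepsilon$ for every $\pi$, then some $T$-probe scheme with $M$ i.i.d. centers and rounded labels has error at most $\varepsilon+2/n$.*

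**Proof** The infimum defining $e(x;z)$ can be taken over the countable family of decoders with rational values in $[-1,1]$. For each $(x,z)$, select the first pair $(S,\varphi)$ that comes within $1/n$ of it. This gives a measurable scheme whose error, averaged over $f\sim\pi$, is at most $\varepsilon+1/n$.

By the rounding bound, the error of each such scheme is a continuous function of $f$. Suppose the convex hull of these functions missed the open convex set $\{g\in C(\mathcal F):\max g<\varepsilon+2/n\}$. A separating functional would be a nonzero nonnegative measure on $\mathcal F$. After normalization, it would be a prior under which all these schemes have average error at least $\varepsilon+2/n$, a contradiction. So a finite mixture of the schemes has the required error. ■

### A.2 Amplifying a Hard Prior

**Lemma 9** *Let $\Lambda'\ge1$. There is an integer $1\le K\le C(1+\log(2\Lambda')/\log(2T))$ with the following property. Fix a prior $\pi$ and $\theta\in(0,1]$. Put $u=\theta/(2K)$, and suppose that $\eta\le u/(10\sqrt T)$. Then there is a random 1-Lipschitz function $G$, with $|G|\le u/2$, such that*
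$$\mathbb E\Big|G(x)-\sum_iv_iG(z_i)\Big|\ge\frac u{80}$$
*for all $x,z,v$ satisfying $e(x;z)\ge\theta/2$ and $\|v\|_1\le\Lambda'$.*

**Proof** We choose $K$ in Steps 3 and 5.

*Step 1: Construction.* Let $t=2/\theta$. Draw a Poisson process of *cuts* $(f_j,s_j,U_j)$ on $\mathcal F\times[-1,1]\times[0,1]$, with intensity $t\,\pi(df)\,ds\,dU$. Define
$$\gamma(y)=\prod_j\tanh\frac{f_j(y)-s_j}{u}.$$
Take independent copies $\gamma_1,\dots,\gamma_K$, and set $\Gamma=\prod_k\gamma_k$ and $G=u\Gamma/2$. The law of $G$ does not depend on $x$, $z$ or $v$.

For any finite collection of real numbers $a_j$, write $q_j=|\tanh a_j|$. Then
$$\sum_j\Big|\frac{\partial}{\partial a_j}\prod_l\tanh a_l\Big|\le2\sum_j(1-q_j)\prod_{l\ne j}q_l\le2. \tag{3}$$
Indeed, the last sum is the probability that exactly one of some independent events fails. Hence $G$ is 1-Lipschitz, whatever the number of cuts.

Now fix $x,z$ with $e(x;z)\ge\theta/2$. We use the Poisson product formula $\mathbb E\prod_j\phi(\text{cut}_j)=\exp(-\int(1-\phi))$, where the integral is against the intensity. Since $\int_{\mathbb R}(1-|\tanh a|)\,da\le2$, it gives
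$$a_0:=\mathbb E|\gamma(x)|\ge e^{-2tu}=e^{-2/K}. \tag{4}$$
Let $\tilde\gamma(z_i)$ be the product defining $\gamma(z_i)$, with $[f_j(z_i)]_{U_j}$ in place of $f_j(z_i)$. By (3),
$$|\tilde\gamma(z_i)-\gamma(z_i)|\le\frac{2\eta}u\le\frac1{5\sqrt T}. \tag{5}$$

It suffices to find a random variable $W$ such that
$$|W|\le2,\qquad\mathbb E[W\Gamma(x)]\ge\frac{e^{-2}}2,\qquad\max_i|\mathbb E[W\Gamma(z_i)]|\le\frac1{100\Lambda'}. \tag{6}$$
Indeed, (6) implies $2\,\mathbb E|\Gamma(x)-\sum_iv_i\Gamma(z_i)|\ge e^{-2}/2-1/100\ge1/20$.

*Step 2: One copy is hard for $T$ probes.* Let $b=\operatorname{sign}\gamma(x)$, which is almost surely $\pm1$. Fix $S$ with $|S|\le T$. Let $\mathcal G_S$ record the number of cuts, their thresholds $s_j$, and their rounded labels $([f_j(z_i)]_{U_j})_{i\in S}$. Given $\mathcal G_S$, the values $f_j(x)$ are independent.

For a random variable $V\in[-1,1]$ with median $m_V$,
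$$\int_{-1}^1\big(1-|\mathbb E\operatorname{sign}(V-s)|\big)\,ds=2\int_{-1}^1\min\{\mathbb P(V<s),\mathbb P(V>s)\}\,ds=2\,\mathbb E|V-m_V| .$$
Apply this to the conditional law of $f(x)$ given its rounded labels on $S$. The conditional median is a decoder, so its mean error is at least $e(x;z)$. The product formula yields
$$\mathbb E\big|\mathbb E[b\mid\mathcal G_S]\big|\le\exp(-2t\,e(x;z))\le e^{-2}. \tag{7}$$

*Step 3: Small $T$.* Suppose $T<2^{30}$. By (5) and (7),
$$|\mathbb E[b\gamma(z_i)]|\le e^{-2}+1/5\le e^{-1}.$$
Take $K=\lceil\log(100\Lambda')\rceil$ and $W=\prod_kb_k$, where $b_k=\operatorname{sign}\gamma_k(x)$. Independence and (4) give (6). From now on, assume $T\ge2^{30}$.

*Step 4: A witness for one copy.* Let $0<\|v\|_1\le\sqrt T/4$. Sample indices $i_1,\dots,i_T$ independently, with probabilities proportional to $|v_i|$, and put
$$V=\frac{\|v\|_1}T\sum_{l=1}^T\operatorname{sign}(v_{i_l})\,\tilde\gamma(z_{i_l}).$$
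The variance bound for a sample mean, together with (5), gives $\mathbb E|V-\sum_iv_i\gamma(z_i)|\le1/4+1/20$.

For fixed indices, $V$ is $\mathcal G_S$-measurable with $S=\{i_1,\dots,i_T\}$. If $\bar V$ is $V$ clipped to $[-1,1]$, then $|b-V|\ge1-b\bar V$. By (7), $\mathbb E|b-V|\ge1-e^{-2}$. Therefore
$$\mathbb E\Big|b-\sum_iv_i\gamma(z_i)\Big|\ge1-e^{-2}-\frac14-\frac1{20}\ge\frac12 .$$

Thus $b$ has $L_1$ distance at least $1/2$ from the convex set $\{\sum_iv_i\gamma(z_i):\|v\|_1\le\sqrt T/4\}$. By the Hahn–Banach theorem, there is a function $H$ of the cuts, with $|H|\le1$, such that
$$\mathbb E[Hb]-\frac{\sqrt T}4\max_i|\mathbb E[H\gamma(z_i)]|\ge\frac12 .$$
Let $\sigma$ be a random sign whose conditional mean given the cuts is $Hb$. Then
$$\mathbb E\sigma\ge\frac12,\qquad|\mathbb E[\sigma b\gamma(z_i)]|=|\mathbb E[H\gamma(z_i)]|\le\frac2{\sqrt T}. \tag{8}$$

*Step 5: Combining the witnesses.* Set
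$$J=\left\lceil\frac{4\log(100\Lambda')}{\log T}\right\rceil,\qquad K=1000J .$$
Let $E=\{\sigma\in\{\pm1\}^K:\sum_k\sigma_k\ge K/5\}$. Obtain $\psi$ from the indicator $1_E$ by deleting all terms of degree at most $J$ from its Fourier–Walsh expansion.

By Hoeffding's inequality, $E$ has uniform measure at most $e^{-K/50}$, and this also bounds each Fourier coefficient of $1_E$. At most $(eK/J)^J$ terms were deleted. Consequently
$$\|\psi-1_E\|_\infty\le(1000e)^Je^{-20J}\le e^{-12},\qquad\sum_A\hat\psi(A)^2\le1 .$$
Attach a sign $\sigma_k$ to each copy $\gamma_k$ as in Step 4, independently, and define
$$W=\psi(\sigma_1,\dots,\sigma_K)\prod_kb_k .$$
Clearly $|W|\le2$.

At a center $z_i$, independence gives
$$\mathbb E[W\Gamma(z_i)]=\sum_{|A|>J}\hat\psi(A)\,\big(\mathbb E[\sigma b\gamma(z_i)]\big)^{|A|}\big(\mathbb E[b\gamma(z_i)]\big)^{K-|A|}.$$
For $j>J$ we have $\binom Kj\le(1000e)^j$, and $4000e\le\sqrt T$. By (8) and the Cauchy–Schwarz inequality,
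$$|\mathbb E[W\Gamma(z_i)]|\le\Big(\sum_{j>J}\binom Kj(4/T)^j\Big)^{1/2}\le\Big(\sum_{j>J}T^{-j/2}\Big)^{1/2}\le T^{-J/4}\le\frac1{100\Lambda'}.$$

At the query, $\mathbb E[W\Gamma(x)]=a_0^K\,\tilde{\mathbb E}\psi$, where $\tilde{\mathbb E}$ reweights each copy by the density $|\gamma_k(x)|/a_0$. Under this law the $\sigma_k$ remain independent. By (4) and (8), their common mean is
$$\frac{\mathbb E[\sigma|\gamma(x)|]}{a_0}\ge\frac12-(1-a_0)\ge\frac25 .$$
Hoeffding's inequality gives $\tilde{\mathbb P}(E)\ge1-e^{-K/50}$, so $\tilde{\mathbb E}\psi\ge1/2$. Since $a_0^K\ge e^{-2}$, this proves (6). ■

### A.3 Proof of Theorem 4

Fix a prior $\pi$, and take $K\le C\Delta$ from Lemma 9 with $\Lambda'=4\Lambda_n$. We will show that
$$\int e\,d\mu\le\frac4n+CK\,R(\hat f). \tag{9}$$
We first treat $M=n$.

*Combining the scales.* For every dyadic $\theta\in(2/n,1]$, let $G_\theta$ be the function given by Lemma 9. The condition on $\eta$ holds if $c_0$ is small, because $K\le Cn$ and $T\le n$.

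Let $\chi_\theta(x)\in[0,1]$ be a piecewise linear function of $e(x)$, equal to 1 when $e(x)\in[\theta,2\theta]$ and to 0 when $e(x)\notin(\theta/2,4\theta)$. We can take $\chi_\theta$ to be $(2/\theta)$-Lipschitz. Then $\chi_\theta G_\theta$ is 2-Lipschitz, and at most three of these functions are nonzero at any point. With independent uniform signs $s_\theta$, it follows that
$$g=\frac1{12}\sum_\theta s_\theta\chi_\theta G_\theta\in\mathcal F .$$

Use $g$, drawn independently of the inputs, as the regression function. Write $\ell(x)=\mathbb E|\hat f(x)-g(x)|$, so that $\int\ell\,d\mu\le R(\hat f)$.

Fix $x$ with $e(x)\ge4/n$, and choose the dyadic $\theta$ with $\theta\le e(x)<2\theta$. Abbreviate $w=w(x)$ and $u=\theta/(2K)$, and put
$$D=G_\theta(x)-\sum_iw_i\chi_\theta(X_i)G_\theta(X_i).$$
Jensen's inequality, applied to the noise and to the other signs, gives the first bound below. The second holds because shifting a centered Gaussian cannot reduce its mean absolute value:
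$$\mathbb E|D|\le12\,\ell(x),\qquad\mathbb E\|w\|_2\le2\,\ell(x). \tag{10}$$

*Passing to a subsample.* The quantity $e(x)$ is a mean over random centers, whereas Lemma 9 needs a bound for the realized centers. Let $L=\lceil2/e(x)\rceil$ and $m=\lfloor n/L\rfloor$. Then $m\ge1$, $n/m\le6/e(x)$ and $2^{-L}\le e(x)/2$. We claim that
$$\mathbb P\big(e(x;Z_{1:m})\ge e(x)/2\big)\ge1/2. \tag{11}$$
Otherwise, considering $L$ disjoint blocks of centers shows that $e(x;Z_{1:M})\ge e(x)/2$ has probability less than $2^{-L}$. This would give $e(x)<e(x)/2+2^{-L}\le e(x)$.

Choose an independent, uniformly random $m$-subset $I$ of $\{1,\dots,n\}$. Put
$$v_i=\frac nm\,w_i\chi_\theta(X_i)\quad(i\in I),\qquad D'=G_\theta(x)-\sum_{i\in I}v_iG_\theta(X_i).$$
The variance bound for sampling without replacement gives
$$\mathbb E|D'-D|\le\frac u2\sqrt{\frac nm}\ \mathbb E\|w\|_2\le\mathbb E\|w\|_2. \tag{12}$$

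If $\|w\|_2\le1$, then $\|w\|_1\le\Lambda_n$. Also, the mean of $\|v\|_1$ over $I$ is at most $\|w\|_1$. By Markov's inequality,
$$\mathbb P(\|v\|_1>4\Lambda_n)\le\frac14+\mathbb E\|w\|_2 .$$
The points $X_I$ form an i.i.d. sample, and $G_\theta$ is independent of $(X_I,v)$. So (11) and Lemma 9 imply
$$\mathbb E|D'|\ge\frac u{80}\Big(\frac14-\mathbb E\|w\|_2\Big). \tag{13}$$
Together, (10), (12) and (13) give $u\le C\ell(x)$. Hence $e(x)<4Ku\le CK\ell(x)$. Integrating proves (9).

*Item 1.* Comparing the constant functions $\pm1/(2\sqrt n)$ shows that every predictor has risk at least $1/(4\sqrt n)$. The additive terms in (9) and Lemma 8 are therefore absorbed, and item 1 follows.

*Item 2.* From a countable dense subset of $\mathcal F$, choose the first $\tilde f$ whose $L_1(\mu)$ distance to $\hat f$ is within $R(\hat f)$ of the infimum. Then $\mathbb E\|\tilde f-f\|_{L_1(\mu)}\le3R(\hat f)$. Draw the scheme independently of the data, and store the labels $[\tilde f(Z_i)]_U$. Since $\tilde f\in\mathcal F$, item 1 applies conditionally on the data. The triangle inequality completes the argument.

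*Item 3.* Repeat the proof with
$$m=\min\{n,\lceil(320\tau)^2n\rceil\},\qquad L=\lceil\log_2n\rceil,\qquad M=mL,$$
taking $m=1$ if $\tau=0$. We still have $2^{-L}\le e(x)/2$, so (11) holds. In (12), either $m=n$ and $D'=D$, or the middle expression is at most $u/640$. This is half of the leading term in (13), so again $u\le C\ell(x)$. ■

## Appendix B. Upper Bounds on the Cube

In this appendix $K$, $B$, $N$ and $r$ are as in Section 4. Functions are $\mathbb Z^d$-periodic unless stated otherwise, and norms are taken over $Q$.

Let $P_tF(u)=\mathbb EF(u+\zeta_t)$. This operator multiplies the Fourier coefficient at $k\in\mathbb Z^d$ by $e^{-t\lambda(k)}$, where
$$\lambda(k)=\sum_{j=1}^d\log(1+4\pi^2r^2k_j^2)=\sum_{j=1}^d\int(1-\cos2\pi k_jz)\,\nu(dz),\qquad\nu(dz)=\frac{e^{-|z|/r}}{|z|}\,dz .$$
Note that $\int|z|\,d\nu=2r$.

### B.1 A Second-Moment Inequality

**Lemma 10** *If $F$ is periodic and 1-Lipschitz for $\ell_2$ or $\ell_\infty$, then*
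$$\sum_k\lambda(k)|\widehat F(k)|^2\le r^2 .$$
*In the $\ell_\infty$ case we also have*
$$\sum_k\lambda(k)^2|\widehat F(k)|^2\le576\,r^2 .$$

**Proof** The first bound follows from $\lambda(k)\le4\pi^2r^2\|k\|_2^2$ and $\|\nabla F\|_2\le1$.

For the second, call a pair $m=(j,z)$ a *move*. Give moves the measure $dm$ consisting of one copy of $\nu$ for each coordinate $j$. Write $\delta_m(u)=F(u+ze_j)-F(u)$, and define
$$W(u)=\int|\delta_m(u)|\,dm,\qquad W_s(u)=\int_{|\delta_m(u)|\le s}|\delta_m(u)|\,dm,\qquad V_s(u)=\int_{|\delta_m(u)|>s}dm .$$
The function $-\int\delta_m\,dm$ has Fourier coefficients $\lambda(k)\widehat F(k)$. It therefore suffices to prove $\int_QW^2\le576r^2$.

For any periodic Lipschitz function $H$, real or complex, integration along coordinate lines gives
$$\int_Q\int|H(u+ze_j)-H(u)|\,dm\,du\le2r\int_Q\sum_j|\partial_jH| . \tag{14}$$
Since $\sum_j|\partial_jF|\le1$ almost everywhere, this gives $\int_QW\le2r$.

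To bound the second moment, we apply (14) to a function that is concentrated where $F$ has large increments. For $s>0$, set
$$A_s(u)=\int\min\{s,(|\delta_m(u)|-s)_+\}\,dm,\qquad H_s=A_s\,e^{iF/(4s)} .$$
Only moves with $|z|>s$ contribute to $A_s$, and these have finite measure. We have $sV_{2s}\le A_s\le sV_s$.

Each $\delta_m$ is 2-Lipschitz for $\ell_\infty$, and the gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence $\sum_j|\partial_jA_s|\le2V_s$ almost everywhere, and
$$\sum_j|\partial_jH_s|\le2V_s+\frac{A_s}{4s}\le\frac94V_s .$$

The value $H_s(u+ze_j)$ lies on the line through 0 with direction $e^{iF(u+ze_j)/(4s)}$. So whenever $|\delta_m(u)|\le4s$,
$$|H_s(u+ze_j)-H_s(u)|\ge A_s(u)\sin\frac{|\delta_m(u)|}{4s}\ge\frac18V_{2s}(u)\,|\delta_m(u)| .$$
Substituting both estimates in (14) yields
$$\int_QV_{2s}W_{4s}\le36r\int_QV_s .$$

Now integrate over $s>0$. On the right, $\int_0^\infty V_s\,ds=W$. On the left, a pair of moves with $|\delta_{m'}|\le|\delta_m|$ contributes $|\delta_{m'}|$ for every $s\in[|\delta_m|/4,|\delta_m|/2)$. Thus
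$$\int_0^\infty V_{2s}W_{4s}\,ds\ge\frac14\iint_{|\delta_{m'}|\le|\delta_m|}|\delta_m||\delta_{m'}|\,dm\,dm'\ge\frac{W^2}8 .$$
We conclude that $\int_QW^2\le288r\int_QW\le576r^2$. ■

### B.2 Proof of Theorem 5, Item 1

Let $F$ be the 2-Lipschitz function of Section 4.1, and let $g=\sum_lc_lP_{l/K_+}F$. Let $g_j(u)$ be the mean of $g$ over the cell of grid $j$ that contains $u$, and put $\bar g=N^{-1}\sum_jg_j$. The functions $g_j$ need not be periodic.

*Bias.* For $K\ge1$, identity (2) shows that the multiplier taking $F$ to $P_1g$ is
$$m(\lambda)=\mathbb P\big(\mathrm{Bin}(2K,e^{-\lambda/K})\ge K\big).$$
Markov's inequality for the number of failures gives $0\le1-m(\lambda)\le\min\{1,2\lambda/K_+\}$. The same bound holds for $K=0$, where $m(\lambda)=e^{-\lambda}$.

Thus $(1-m)^2$ is at most both $2\lambda/K_+$ and $4\lambda^2/K_+^2$. Use the first bound for $p=2$ and the second for $p=\infty$. By Lemma 10,
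$$\|F-P_1g\|_2\le Cr/K_+^\beta .$$

*Variation between grids.* Draw a grid, and then a uniform point in the cell containing $u$. Its displacement from $u$ has independent coordinates, each with density
$$\int_{|z|}^\infty\frac{\delta-|z|}{\delta^2}\cdot\frac{\delta^2e^{-\delta/r}}{2r^3}\,d\delta=\frac{e^{-|z|/r}}{2r}.$$
This is the law of $\zeta_1$, so $\mathbb Eg_j=P_1g$. By independence, Jensen's inequality and Lemma 10,
$$\mathbb E\|\bar g-P_1g\|_2^2\le\frac1N\,\mathbb E\|g(\cdot+\zeta_1)-g\|_2^2\le\frac2N\sum_k\lambda(k)|\widehat g(k)|^2\le\frac{8B^2r^2}N=\frac{8r^2}{K_+^2}.$$
Combining this with the bias bound gives
$$\mathbb E\|\bar g-F\|_2^2\le Cr^2/K_+^{2\beta}. \tag{15}$$

*Sampling error.* Condition on the grids. Each $U_{il}$ is uniform modulo $\mathbb Z^d$, and $\int_Q\omega_D=1$. By symmetry of $\zeta_t$, the expectation of $y_D$ is the mean of $g$ over $D$. Since $\mathbb E[Y_i^2\mid U_i]\le2$,
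$$\operatorname{Var}(y_D)\le\frac{2B^2}n\|\omega_D\|_\infty,\qquad\|\omega_D\|_\infty\le\prod_j(1+1/\delta_j).$$
We have $\mathbb E(1/\delta_j)=1/(2r)$ and $h\le1/2$, so
$$\mathbb E\prod_j(1+1/\delta_j)=\Big(1+\frac1{4h}\Big)^d\le\Big(\frac3{4h}\Big)^d. \tag{16}$$
By Jensen's inequality and (1), the average of the $N$ stored values differs from $\bar g$ by at most $2B^2(3/4)^dh^2\le2h^2/K_+^2$ in mean square.

*The test.* Given the grids, each $a_D$ has mean at most $B$ and variance at most $B^2\|\omega_D\|_\infty/n$. By Chebyshev's inequality and (16), the test replaces the prediction by 0 with probability at most $(3/4)^dh^2\le h^2/K_+^2$. On that event the error is at most 1. Since $K_+\ge\kappa(T)/48$, we obtain $R_2\le C\Psi(T)$.

*Resources.* The test does not involve the labels, so the predictor is linear, with weight at most $2B\le T$. Locating a cell takes $O(d)$ operations, and $N\le T$ cells are read. The expected number of cells of one grid that meet $Q$ equals the left side of (16). By (1), the expected total is at most $N(3/(4h))^d\le h^{-d}$. ■

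This also proves the upper bound in item 3. Omit the test, clip each $y_D$ to $[-B,B]$, and store $y_D/B$ with coefficient $B/N$. Because $|g|\le B$, clipping can only move $y_D$ closer to the mean of $g$ over $D$, so the risk remains at most $C\Psi(T)$. For $T\ge1/h$ we have $\Psi(T)\le2\Psi(T/h)$.

### B.3 Proof of Proposition 7

We use Theorem 11.3 of Györfi et al. (2002). For noise variance at most 1 and $|f|\le1$, it states that clipped least squares over a linear space $\mathcal V$ has mean squared error at most
$$C\,\frac{(1+\log n)\dim\mathcal V}n+8\inf_{v\in\mathcal V}\int(v-f)^2\,d\mu .$$
Apply this conditionally on the grids and the sign vector, and then take expectations.

The space $\mathcal V$ contains $\bar g$ composed with the map into $Q$. By (15), the second term contributes at most $CA\tilde h^2/K_+^{2\beta}$. By (1) and (16), the first contributes at most
$$Ce^{d/4}(3/4)^d\,\tilde h^2\le Ce^{-d/30}\,\tilde h^2\le C\tilde h^2/d^2 .$$
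Since $A\ge1$ and $\kappa(T)\le d$, the claim follows. ■

## Appendix C. Lower Bounds on the Cube

### C.1 A Random Lipschitz Function

For $r\in(0,1]$, call $x$ and $y$ *near* if $\|x-y\|_1\le rd/6$, and *far* otherwise. The set of points near any given point has volume at most $(rd/3)^d/d!\le r^d$.

**Lemma 11** *Let $K\ge1$ be an integer, and put $\varepsilon=r/(500\min\{K,d\}^\beta)$. There is a random finite partition $\mathcal P$ of the cube with two properties.*

1. *For every $x$, the $\ell_p$ ball of radius $2\varepsilon$ about $x$ in the cube lies in the cell $\mathcal P(x)$ with probability at least $1/2$.*
2. *Any two far points share a cell with probability at most $e^{-K}$.*

**Proof** We first recall ball carving for a compact subset of a $k$-dimensional normed space. Draw balls of radius $s/2$ with i.i.d. uniform centers in a large surrounding region, and assign each point to the first ball that contains it. Almost surely this gives finitely many cells, each of diameter at most $s$. The first ball to meet a given ball of radius $a\le s/(8k)$ contains it with probability
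$$\Big(\frac{s/2-a}{s/2+a}\Big)^k\ge\Big(1-\frac1{2k}\Big)^k\ge\frac12 .$$

If $K\ge d$, carve the cube with $s=rd^{1/p}/6$. Far points are more than $s$ apart, and $2\varepsilon\le s/(8d)$.

If $K<d$ and $p=\infty$, cut each coordinate at the points of an independent Poisson process of rate $t=6K/(rd)$. Two far points share a cell with probability $e^{-t\|x-y\|_1}\le e^{-K}$. A ball of radius $2\varepsilon$ is uncut with probability at least $e^{-4\varepsilon td}\ge1/2$.

If $K<d$ and $p=2$, let $\Pi$ be the orthogonal projection onto a uniformly random $K$-dimensional subspace. For $v\ne0$ and $0<b<1$, Lemma 2.2 of Dasgupta and Gupta (2003) gives
$$\mathbb P\big(\|\Pi v\|_2^2\le b(K/d)\|v\|_2^2\big)\le(eb)^{K/2}.$$
Take $b=e^{-3}$, carve the projected cube with $s=e^{-3/2}r\sqrt K/6$, and pull the cells back. Far points satisfy $\|x-y\|_2>r\sqrt d/6$, so their projections are within distance $s$ with probability at most $e^{-K}$. Property 1 holds because $\Pi$ is a contraction and $2\varepsilon\le s/(8K)$. ■

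Give the cells independent uniform signs, and define
$$g(y)=\operatorname{sign}(\mathcal P(y))\cdot\min\Big\{\varepsilon,\ \tfrac12\rho\big(y,\mathcal X\setminus\mathcal P(y)\big)\Big\}.$$
This function is 1-Lipschitz within each cell. For $y,y'$ in different cells, $|g(y)|+|g(y')|\le\rho(y,y')$. Hence $g\in\mathcal F$. By property 1, $|g(x)|=\varepsilon$ with probability at least $1/2$. We use $g$ as the regression function in all three lower bounds.

### C.2 Proof of Theorem 5, Items 2 and 4

Take $K=\lceil\log(8T)\rceil$, so that $\min\{K,d\}\le6\kappa(T)$. Fix a query $x$. Condition on the inputs, the internal randomness, the partition, and all signs except that of $\mathcal P(x)$.

Let $N_x$ be the number of inputs near $x$, and let $I$ index the far inputs in $\mathcal P(x)$. With $S$ and $a_i$ as in Definition 3, put
$$V=|S\cap I|+\sum_{i\in I}a_i .$$
Before conditioning, $S$ and the $a_i$ are independent of the partition. Hence $\mathbb EV\le Te^{-K}\le1/8$.

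Let $Y^\pm$ be the label vectors under the two values of the remaining sign. Obtain $\tilde Y^\pm$ by subtracting $g(X_i)$ from the labels with $i\in I$. If $V<1$, then $S\cap I=\emptyset$, and so
$$|\Phi(Y^\pm)-\Phi(\tilde Y^\pm)|\le\varepsilon V .$$

The vectors $\tilde Y^\pm$ are Gaussian with identity covariance, and their means are at distance at most $2\varepsilon\sqrt{N_x}$. Their total variation distance $\delta$ is therefore at most $\varepsilon\sqrt{N_x}$. If $|g(x)|=\varepsilon$, any estimate of $g(x)$ from $\tilde Y^\pm$ has mean absolute error at least $\varepsilon(1-\delta)$, averaged over the sign. So the conditional error of the predictor is at least
$$\varepsilon\big(1\{|g(x)|=\varepsilon\}-\delta-V\big). \tag{17}$$
This bound holds trivially when $V\ge1$ or $|g(x)|<\varepsilon$.

For item 2, take $r=h$. Then $\mathbb E\delta\le\varepsilon\sqrt{nh^d}=\varepsilon/h\le1/500$. Averaging (17) gives $R\ge\varepsilon/4\ge c\Psi(T)$.

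Every predictor has cost at most $n$, so the minimax risk is at least $c\Psi(n)\ge ch/d^\beta$. Item 1 with $T\ge e^d$ matches this.

For item 4, the centers play the role of the inputs, there is no noise, and $a_i=0$. Now $\tilde Y^+=\tilde Y^-$ unless $N_x\ge1$. Take $r=M^{-1/d}/8$. For any placement of the centers, the set of queries with $N_x\ge1$ has volume at most $Mr^d\le1/8$. Averaging (17) over $x$ as well gives error at least $\varepsilon/4$. ■

### C.3 Proof of Theorem 5, Item 3

If $d\le2$ or $T/h>2^d$, the claim follows from the unrestricted minimax bound. Otherwise take $r=h/A$, where $A$ is a large universal constant.

For far points, Lemma 11 gives $|\mathbb E[g(x)g(y)]|\le\varepsilon^2e^{-K}$. For near points we use the bound $\varepsilon^2$. Condition on $M$ and the functions $w_j$, which are independent of $g$. Applying $2|w_j(x)w_j(y)|\le w_j(x)^2+w_j(y)^2$ to near pairs, we get
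$$\mathbb E\Big(\int w_jg\,d\mu\Big)^2\le\varepsilon^2\Big(e^{-K}\|w_j\|_{L_1}^2+r^d\|w_j\|_{L_2}^2\Big).$$
The assumption on the coefficients gives $\sum_j\|w_j\|_{L_1}\le T$ and $\sum_j\|w_j\|_{L_2}\le T\sqrt M$. Since $|y_j|\le1$, however the entries were trained,
$$\mathbb E\int\hat fg\,d\mu\le\mathbb E\sum_j\Big|\int w_jg\,d\mu\Big|\le\varepsilon T\Big(e^{-K/2}+\sqrt{r^d\,\mathbb EM}\Big).$$

Because $1/h\le2^d$, we have $r^d\,\mathbb EM\le2^dh^{-2}A^{-d}\le(8/A)^d$. Also $\varepsilon|\hat f-g|\ge g(g-\hat f)$ and $\mathbb E\int g^2\,d\mu\ge\varepsilon^2/2$. Therefore
$$R(\hat f)\ge\frac\varepsilon2-Te^{-K/2}-T(8/A)^{d/2},\qquad\varepsilon\ge\frac h{500A\min\{K,d\}} .$$

Fix $A$ so large that $(32/A)^{d/2}\le1/(4000Ad)$ for all $d\ge3$. Since $T\le2^dh$, the last term is then at most $\varepsilon/8$. Next take $K=\lceil C\log(T/h)\rceil$, with $C$ large enough that $Te^{-K/2}\le h/(4000AK)\le\varepsilon/8$. It follows that $R(\hat f)\ge\varepsilon/4\ge c\Psi(T/h)$. ■
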